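\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{informaltheorem}{Informal Theorem}

\newcommand{\calH}{\mathcal H}
\newcommand{\calJ}{\mathcal J}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\spanop}{\operatorname{span}}
\newcommand{\Ratio}{\operatorname{Ratio}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\edge}{\operatorname{edge}}

\title{Defensive Boosting with Two Running Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
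\maketitle

\begin{abstract}
We revisit online boosting for probability forecasts against an adaptive
adversary.  Noarov and Roth (2026) proved that one online learner for a weak
class $\calH$ is enough to obtain two guarantees together: low Brier regret to
the span of $\calH$ on all sequences, and error $O(1/(\gamma^2T))$ on sequences
whose sufficiently smooth reweightings all admit edge $\gamma$.  Their proof
nests two auxiliary adaptive-gradient learners and composes their regret
bounds.

We prove the theorem without the auxiliary learners.  Our forecaster multiplies
the weak prediction by the ratio of two running sums and clips the result.  It
is a two-dimensional instance of the K29 method of defensive forecasting, and
its analysis consists of expanding the sum of the two squares.  The assumptions
and the order of the running time are unchanged, and all constants improve.
The same forecasting rule gives a direct proof of the strongly adaptive version
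of the theorem.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A forecaster is shown contexts $x_1,x_2,\ldots$ one at a time.  After seeing
$x_t$ it commits to a probability $p_t$, and an adversary who has seen
everything so far picks the outcome $Y_t\in\{0,1\}$.  Two natural measures of
its performance are the Brier score and the randomized classification error,
\[
  B_T=\frac1T\sum_{t=1}^T(Y_t-p_t)^2,
  \qquad
  \rho_T=\frac1T\sum_{t=1}^T|Y_t-p_t|.
\]
In online boosting, the forecaster may consult a no-regret learner for a class
$\calH$ of weak hypotheses, and it aims to do much better than any one of them.

The literature gives this aim two meanings.  \emph{Gradient boosting} asks for
loss close to that of the best linear combination of weak hypotheses
\citep{BHKL15}.  \emph{Weak-to-strong boosting} asks for vanishing
classification error, provided that some weak hypothesis beats random guessing
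under each smooth reweighting of the data \citep{CLL12,BKL15}.  \citet{NR26}
showed that neither requirement implies the other.  Their main theorem is that
a forecaster with a single weak learner can meet both.

The core of that theorem is a pair of inequalities, which say that the forecast
residuals are nearly uncorrelated with every weak hypothesis and with the
forecasts themselves.  To obtain them, Noarov and Roth set up two further
online learning problems.  One learner tunes a test of the forecasts, and a
second mixes this test with the weak learner's output.  Each runs projected
gradient descent with data-dependent step sizes, for which a second-order
regret bound must be proved.

\emph{Can the theorem be proved directly, using no regret bound other than the
one assumed of the weak learner?}

\subsection{Our results}
\label{sec:intro-results}

It can.  We assume, as \citet{NR26} do, a weak learner whose regret on linear
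gains with coefficients $c_t$ is at most $a\sqrt{\sum_tc_t^2}+b$.  Our
forecaster, the \emph{Ratio Booster} (Algorithm~\ref{alg:ratio}), stores two
real numbers besides this learner.  A round costs one prediction and update of
the learner and $O(1)$ arithmetic.  The forecaster has no parameters, and both
of the following statements hold for all $T$ on the same run.  Put
$A=a+\sqrt2$.

\begin{informaltheorem}[Span guarantee; Theorem~\ref{thm:span}]
Let $f$ be a linear combination of weak hypotheses whose coefficients have
$\ell_1$ norm at most $\Lambda$, and let $B_f$ be the Brier score of $(1+f)/2$.
Whatever the adversary does,
\[
  B_T\le B_f+(\Lambda A+\sqrt2)\sqrt{\frac{B_T}{T}}+\frac{\Lambda b}{2T}.
\]
\end{informaltheorem}

\begin{informaltheorem}[Weak-to-strong guarantee; Corollary~\ref{cor:boost}]
Suppose that under every weighting $w\in[0,1]^T$ of mean at least $\rho$, some
weak hypothesis has edge at least $\gamma$.  Then
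\[
  B_T\le\rho_T\le
  \max\left\{\rho,\ \frac{4A^2}{\gamma^2T},\ \frac{b}{\gamma T}\right\}.
\]
\end{informaltheorem}

We also recover the accompanying low-loss bound, the hard-core witness, and the
extension of the span guarantee to outcomes in $[0,1]$.  In
\citet[Theorems 3.3, 4.1 and 4.4, Corollaries 4.2 and 4.5]{NR26}, every bound
is an increasing function of four constants.  We prove the same bounds with
each constant reduced:
\begin{center}
\begin{tabular}{lcccc}
\hline
 & $A_H$ & $B_H$ & $A_S$ & $B_S$\\
\hline
\citet{NR26} & $a+4$ & $b+8$ & $8$ & $16$\\
Theorem~\ref{thm:certificate} & $a+\sqrt2$ & $b$ & $\sqrt2$ & $0$\\
\hline
\end{tabular}
\end{center}
With $O(\log T)$ weak learners, the guarantees extend to all time intervals.
Section~\ref{sec:intervals} proves this from scratch, where the original proof
imports a second-order theorem on confidence-rated experts.

The simplification comes from the choice of forecaster.  We prove that the
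guarantees are attained, under the same oracle assumption and with the same
number of oracle calls, by an algorithm that is easier to analyze.  We do not
reanalyze the particular updates of Noarov and Roth's Defensive Booster, and we
make no claim that their experimental findings carry over to ours.

\subsection{Technique: keeping one planar vector short}
\label{sec:intro-technique}

\paragraph{Only two sums matter.}
Rescale forecasts and outcomes to $[-1,1]$.  Write $\mu_t$ for the forecast,
$r_t$ for its residual, and $\widehat h_t$ for the weak learner's prediction.
When the weak learner is trained on the residuals, its regret bound controls
$\sum_th(x_t)r_t$ for all $h\in\calH$ in terms of the single sum
$U=\sum_t\widehat h_tr_t$.  The only other quantity we need is
$V=-\sum_t\mu_tr_t$, which measures how overconfident the forecasts have been.
So it suffices to keep the vector $(U,V)$ short.

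\paragraph{Never stepping outward.}
A round moves this vector by $r_t(\widehat h_t,-\mu_t)$.  If
$\mu_t=U\widehat h_t/V$, the move is perpendicular to $(U,V)$ for every
outcome, so the squared length grows by at most $2r_t^2$.  If $V$ is too small
for this forecast to be usable, then forecasting the sign of $U\widehat h_t$
makes the move perpendicular or inward.  Hence $U^2+V^2\le2\sum_tr_t^2$.  This
is the classical argument of \citet{Blackwell56}, in the form it takes for the
K29 algorithm \citep{VTS05,VNTS05,Vovk05}.  Our observation is that running it
on the two features $\widehat h_t$ and $\mu_t$ proves the boosting theorem.

\paragraph{What is no longer needed.}
The fast rates require error terms of order $\sqrt{\sum_tr_t^2}$ in place of
$\sqrt T$, which is why the original proof uses adaptive step sizes.  Here the
squared residuals appear on their own, as the squared lengths of the moves.  We
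therefore need no step sizes, no projection inequality, no telescoping against
a changing rate, and no estimate of the resulting series.  Since one length
bounds both sums with both signs, we also need no learner to choose a sign and
no learner to mix two tests.

\paragraph{Organization.}
Section~\ref{sec:setting} fixes the model.  Section~\ref{sec:algorithm}
presents the forecaster and proves the two inequalities, and
Section~\ref{sec:guarantees} converts them into the boosting guarantees.  These
three sections contain the whole proof of the main theorem.
Section~\ref{sec:intervals} treats intervals, Section~\ref{sec:related} traces
the ideas to their sources, and Appendix~\ref{app:deferred} holds two routine
calculations.

\section{Setting and ingredients}
\label{sec:setting}

In round $t$ the forecaster sees $x_t\in\mathcal X$, outputs $p_t\in[0,1]$, and
then sees $Y_t$.  We allow any $Y_t\in[0,1]$, except in statements about edges
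and classification, where outcomes are binary.  All of our arguments are about
the realized transcript, so they cover adaptive adversaries.  Set
\[
  \sigma_t=2Y_t-1,\qquad
  \mu_t=2p_t-1,\qquad
  r_t=\sigma_t-\mu_t\in[-2,2],\qquad
  S_T=\sum_{t=1}^Tr_t^2=4TB_T.
\]

The assumptions on the weak class are those of \citet{NR26}.  It is a set
$\calH$ of functions $\mathcal X\to[-1,1]$, closed under negation, and it is
accessed as follows.

\begin{definition}[Weak-class oracle]
\label{def:oracle}
An oracle for $\calH$ with constants $a,b\ge0$ is an online algorithm that
reads $x_t$, outputs $\widehat h_t\in[-1,1]$, and then reads a coefficient
$c_t\in[-2,2]$.  On every sequence, for all $T$ and all $h\in\calH$, it
satisfies
\begin{equation}
\label{eq:oracle}
  \sum_{t=1}^Tc_th(x_t)
  \le
  \sum_{t=1}^Tc_t\widehat h_t+a\sqrt{\sum_{t=1}^Tc_t^2}+b.
\end{equation}
\end{definition}

We give a name to the pair of inequalities from which everything will follow.

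\begin{definition}[Certificate]
\label{def:certificate}
A transcript of length $T$ has a \emph{certificate} with constants
$A_H,B_H,A_S,B_S\ge0$ if
\begin{align}
  \sup_{h\in\calH}\left|\sum_{t=1}^Th(x_t)r_t\right|
  &\le A_H\sqrt{S_T}+B_H
  &&\text{(multiaccuracy)},\label{eq:ma}\\
  \left|\sum_{t=1}^T\mu_tr_t\right|
  &\le A_S\sqrt{S_T}+B_S
  &&\text{(self-orthogonality)}.\label{eq:so}
\end{align}
\end{definition}

\section{The Ratio Booster}
\label{sec:algorithm}

Forecasts are produced by the following rule.  For $v>0$ it is just $u/v$
clipped to $[-1,1]$.

\begin{definition}[Ratio rule]
\label{def:ratio}
For $u,v\in\R$, with the convention $\sgn(0)=1$, let
\[
  \Ratio(u,v)=
  \begin{cases}
    u/v,&\text{if }|u|<v,\\
    \sgn(u),&\text{if }|u|\ge v.
  \end{cases}
\]
\end{definition}

\begin{lemma}[No outward step]
\label{lem:ratio}
If $\mu=\Ratio(u,v)$ and $\sigma\in[-1,1]$, then $(u-v\mu)(\sigma-\mu)\le0$.
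\end{lemma}

\begin{proof}
If $|u|<v$, the first factor vanishes.  Otherwise $u=|u|\mu$ and $\mu^2=1$, so
the product equals $(|u|-v)(\mu\sigma-1)\le0$.
\end{proof}

\begin{algorithm}[H]
\caption{Ratio Booster}
\label{alg:ratio}
\begin{algorithmic}[1]
\State Start one oracle for $\calH$, and set $U_0=V_0=0$.
\For{$t=1,2,\ldots$}
  \State Pass $x_t$ to the oracle and receive $\widehat h_t$.
  \State Set $\mu_t=\Ratio(U_{t-1}\widehat h_t,\,V_{t-1})$ and output
         $p_t=(1+\mu_t)/2$.
  \State Read $Y_t$ and pass $c_t=r_t=2(Y_t-p_t)$ to the oracle.
  \State Set $U_t=U_{t-1}+\widehat h_tr_t$ and $V_t=V_{t-1}-\mu_tr_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Certificate from two running sums]
\label{thm:certificate}
For every adaptive sequence and every $T$, the transcript of
Algorithm~\ref{alg:ratio} has a certificate with
\[
  A_H=a+\sqrt2,\qquad B_H=b,\qquad A_S=\sqrt2,\qquad B_S=0.
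\]
\end{theorem}

\begin{proof}
Expanding the squares,
\[
  U_t^2+V_t^2
  =U_{t-1}^2+V_{t-1}^2
  +2\bigl(U_{t-1}\widehat h_t-V_{t-1}\mu_t\bigr)r_t
  +\bigl(\widehat h_t^2+\mu_t^2\bigr)r_t^2.
\]
The cross term is nonpositive by Lemma~\ref{lem:ratio}, and the last term is at
most $2r_t^2$.  Therefore $U_T^2+V_T^2\le2S_T$.  The bound
$|V_T|\le\sqrt{2S_T}$ is \eqref{eq:so}.  By \eqref{eq:oracle}, each
$h\in\calH$ satisfies
\[
  \sum_{t=1}^Th(x_t)r_t\le U_T+a\sqrt{S_T}+b\le(a+\sqrt2)\sqrt{S_T}+b,
\]
and so does $-h$.  This is \eqref{eq:ma}.
\end{proof}

\section{The boosting guarantees}
\label{sec:guarantees}

Throughout this section we fix a transcript that has a certificate with
constants $A_H,B_H,A_S,B_S$.  Substituting the values from
Theorem~\ref{thm:certificate} gives the statements in the introduction.  The
deductions are those of \citet{NR26}, somewhat shortened, and we include them
so that the proof is complete.

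\subsection{Competing with the span}
\label{sec:span}

Let $\spanop_\Lambda(\calH)$ be the set of finite sums $f=\sum_j\alpha_jh_j$
with $h_j\in\calH$ and $\sum_j|\alpha_j|\le\Lambda$.  For $\Lambda=1$ it
includes the convex hull.  The Brier score of the unclipped predictor $(1+f)/2$
is $B_f=(4T)^{-1}\sum_t(\sigma_t-f(x_t))^2$.

\begin{theorem}[Span guarantee]
\label{thm:span}
Let $\Lambda\ge0$, $C=\Lambda A_H+A_S$ and $D=\Lambda B_H+B_S$.  Every
$f\in\spanop_\Lambda(\calH)$ satisfies
\[
  B_T\le B_f+C\sqrt{\frac{B_T}{T}}+\frac{D}{2T}
  \le B_f+\frac{C}{\sqrt T}+\frac{D}{2T}.
\]
\end{theorem}

\begin{proof}
Squaring $\sigma_t-f(x_t)=r_t-(f(x_t)-\mu_t)$ gives
$(\sigma_t-f(x_t))^2\ge r_t^2-2(f(x_t)-\mu_t)r_t$.  Sum over $t$, apply
\eqref{eq:ma} to each $h_j$, and apply \eqref{eq:so}:
\[
  4T(B_T-B_f)\le2\sum_{t=1}^T(f(x_t)-\mu_t)r_t\le2C\sqrt{S_T}+2D.
\]
The claims follow from $S_T=4TB_T$ and $B_T\le1$.
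\end{proof}

\begin{corollary}[Comparators with small loss]
\label{cor:low-loss}
With the same notation,
\[
  B_T\le B_f+C\sqrt{\frac{B_f}{T}}+\frac{3C^2}{2T}+\frac{3D}{4T}.
\]
\end{corollary}

This is Theorem~\ref{thm:span} solved for $B_T$; see
Appendix~\ref{app:deferred}.

\subsection{Mistakes form a hard-core weighting}
\label{sec:hard-core}

For the rest of this section the outcomes are binary.

\begin{definition}[Edge and smooth weak learning]
\label{def:edge}
The \emph{edge} of a nonzero weighting $w\in[0,1]^T$ is
\[
  \edge_\calH(w)
  =\sup_{h\in\calH}\frac{\left|\sum_tw_t\sigma_th(x_t)\right|}{\sum_tw_t}.
\]
Given $\rho,\gamma>0$, the \emph{$(\rho,\gamma)$-smooth weak-learning
condition} says that $\edge_\calH(w)\ge\gamma$ whenever $\sum_tw_t\ge\rho T$.
\end{definition}

\begin{theorem}[Hard-core witness]
\label{thm:hard-core}
Let $w_t=|Y_t-p_t|\in[0,1]$, a weighting of mean $\rho_T$.  Then
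$B_T\le\rho_T$ and
\[
  \sup_{h\in\calH}\left|\sum_{t=1}^Tw_t\sigma_th(x_t)\right|
  \le A_H\sqrt{TB_T}+\frac{B_H}2.
\]
In particular, $\edge_\calH(w)\le(A_H\sqrt{TB_T}+B_H/2)/(T\rho_T)$ when
$\rho_T>0$.
\end{theorem}

\begin{proof}
The first claim follows from $w_t^2\le w_t$.  For binary outcomes
$w_t\sigma_t=Y_t-p_t=r_t/2$, so the display is \eqref{eq:ma} divided by two.
\end{proof}

\subsection{From weak to strong learning}
\label{sec:boost}

\begin{corollary}[Weak-to-strong guarantee]
\label{cor:boost}
Under the $(\rho,\gamma)$-smooth weak-learning condition,
\[
  B_T\le\rho_T\le
  \max\left\{\rho,\ \frac{4A_H^2}{\gamma^2T},\ \frac{B_H}{\gamma T}\right\}.
\]
Rounding each $p_t$ to a nearest point of $\{0,1\}$ misclassifies at most a
$2\rho_T$ fraction of the rounds.
\end{corollary}

\begin{proof}
Suppose $\rho_T\ge\rho$, and put $m=T\rho_T$.  The weighting in
Theorem~\ref{thm:hard-core} then has edge at least $\gamma$.  As $TB_T\le m$,
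that theorem gives $\gamma m\le A_H\sqrt m+B_H/2$.  One of the two terms on the
right is at least $\gamma m/2$, so $m\le4A_H^2/\gamma^2$ or $m\le B_H/\gamma$.
Finally, rounding errs only on rounds with $w_t\ge1/2$.
\end{proof}

For fixed $a$ and $b$, the Ratio Booster therefore reaches error $\eps$ within
$O(1/(\gamma^2\eps))$ rounds if the condition holds with $\rho\le\eps$.  This
completes the proof of the main theorem.

\section{Boosting on all intervals at once}
\label{sec:intervals}

\citet[Theorem 5.2 and Corollary 5.3]{NR26} also obtain these guarantees on
every interval of a given horizon $[T]$.  They place each of their three
learners inside an interval-regret wrapper, built on the experts bound of
\citet{GSV14}.  We instead keep the ratio rule and change the potential from a
squared length to the total capital of a family of bettors.

Let $k=\lceil\log_2T\rceil$, and set
\[
  M=2(k+1),\qquad L=\ln(6T^2),\qquad E=\{2^{-2},2^{-3},\ldots,2^{-k-2}\}.
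\]
Let $\calJ$ be the family of dyadic intervals $\{i2^j+1,\ldots,(i+1)2^j\}$
contained in $[T]$.  There are fewer than $2T$ of them, and each round lies in
at most $k+1$.  We use two elementary facts, checked in
Appendix~\ref{app:deferred}.

\begin{lemma}[Dyadic grids]
\label{lem:grids}
\textup{(i)} Each interval in $[T]$ can be partitioned into at most $M$ members
of $\calJ$.
\textup{(ii)} For each $S\in[0,4T]$, some $\eta\in E$ satisfies
$L/\eta+\eta S\le3\sqrt{LS}+4L$.
\end{lemma}

\paragraph{The interval forecaster.}
For each $J\in\calJ$, run a new copy of the oracle during $J$ with coefficients
$c_t=r_t$, and call its predictions $\widehat h^J_t$.  For each $J\in\calJ$ and
$\eta\in E$, keep three capitals $K^0_{J,\eta},K^+_{J,\eta},K^-_{J,\eta}$,
all initially $1$.  In round $t$, use their current values to form
\[
  u_t=\sum_{J\ni t}\sum_{\eta\in E}\eta K^0_{J,\eta}\widehat h^J_t,
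  \qquad
  v_t=\sum_{J\ni t}\sum_{\eta\in E}\eta\bigl(K^-_{J,\eta}-K^+_{J,\eta}\bigr),
\]
and forecast $\mu_t=\Ratio(u_t,v_t)$.  After the outcome, for every $J\ni t$
and $\eta\in E$, multiply the three capitals by
\[
  1+\eta\widehat h^J_tr_t,\qquad 1+\eta\mu_tr_t,\qquad 1-\eta\mu_tr_t,
\]
respectively.  A round involves at most $1+\lceil\log_2T\rceil$ oracles, as in
the original construction, and $O(\log^2T)$ further arithmetic.

\begin{theorem}[Certificate on every interval]
\label{thm:intervals}
For every adaptive sequence and every interval $I\subseteq[T]$, the interval
forecaster's transcript restricted to $I$ has a certificate with
\[
  A_H=\sqrt M\,(a+3\sqrt L),\qquad B_H=M(b+4L),\qquad
  A_S=3\sqrt{ML},\qquad B_S=4ML.
\]
Consequently, every result of Section~\ref{sec:guarantees} holds on $I$, with
these constants and with $|I|$ as the length of the transcript.
\end{theorem}

\begin{proof}
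Write $S_I=\sum_{t\in I}r_t^2$.  Round $t$ changes the sum of all capitals by
$(u_t-v_t\mu_t)r_t$, which is nonpositive by Lemma~\ref{lem:ratio}.  Every
multiplier lies in $[1/2,3/2]$, so capitals stay positive.  Hence none of them
ever exceeds the initial total $3|\calJ||E|$, which is at most $6T^2=e^L$
because $|E|=k+1\le T$.

Fix $J\in\calJ$, and let $\phi_t$ be one of the three sequences
$\widehat h^J_t$, $\mu_t$, $-\mu_t$.  Since $\ln(1+z)\ge z-z^2$ for
$|z|\le1/2$, every $\eta\in E$ satisfies
\[
  \eta\sum_{t\in J}\phi_tr_t-\eta^2S_J
  \le\ln\prod_{t\in J}(1+\eta\phi_tr_t)\le L.
\]
Lemma~\ref{lem:grids}(ii) now gives
$\sum_{t\in J}\phi_tr_t\le3\sqrt{LS_J}+4L$.  Using \eqref{eq:oracle} for the
copy run on $J$, and the symmetry of $\calH$, we conclude that
\[
  \sup_{h\in\calH}\left|\sum_{t\in J}h(x_t)r_t\right|
  \le(a+3\sqrt L)\sqrt{S_J}+b+4L,
  \qquad
  \left|\sum_{t\in J}\mu_tr_t\right|\le3\sqrt{LS_J}+4L.
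\]
Add these bounds over the partition of $I$ in Lemma~\ref{lem:grids}(i).  By
Cauchy--Schwarz, $\sum_J\sqrt{S_J}\le\sqrt{MS_I}$, which gives the stated
constants.
\end{proof}

The bounds in \citet[Theorem 5.2]{NR26} involve an unspecified universal
constant $C_0$.  Since $L\le2\ln(4T)$, Theorem~\ref{thm:intervals} gives those
bounds with $C_0=4$.

\section{Related work}
\label{sec:related}

\paragraph{Online boosting.}
The boosters of \citet{CLL12}, \citet{BKL15} and \citet{BHKL15} maintain
ensembles of weak learners, and each targets one of the two guarantees.  The
combined theorem, its oracle model, its reduction to a second-order
certificate, and its interval version are all due to \citet{NR26}.  Theirs is
the only earlier proof that we know.  What we replace is their construction of
the certificate, namely their Lemma~2.5 and the proof of their Theorem~3.3,
and for intervals their Proposition~5.1 and the proof of their Theorem~5.2.
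Lemma~\ref{lem:ratio} plays the role of their root sign property.

\paragraph{Defensive forecasting and K29.}
Controlling a sum of vectors by making each cross term nonpositive goes back to
\citet{Blackwell56}.  The K29 algorithm applies this to residuals weighted by a
feature map \citep{VTS05,VNTS05}, and the inequality $U_T^2+V_T^2\le2S_T$ is
the K29 bound for the features $(\widehat h_t,-\mu_t)$.  Closest in technique is
\citet{Vovk05}, who states that bound with the squared residuals retained and
derives squared-loss regret against a reproducing kernel Hilbert space,
including a small-loss form.  The tutorial of \citet{PR25} gives a similar
derivation for linear comparators from the features $(1,p,x)$.  In these
results the comparator class is encoded in the feature map, whereas here it is
an arbitrary class behind an oracle.  \citet{FP26} give the general reduction
to no-regret learning that Noarov and Roth instantiate.  They also interpret
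K29 as follow-the-regularized-leader, a view that our proof does not need.

\paragraph{An oracle as one coordinate.}
\citet{OKK25} let the output of an online weak agnostic learner stand in for a
whole class of multiaccuracy constraints, as a single coordinate of an
approachability problem.  We use the oracle in this way, as do Noarov and Roth.
Okoroafor et al.\ aim at omniprediction, and they combine that coordinate with
threshold tests by multiplicative weights, with error $\tilde O(\sqrt T)$.

\paragraph{Multiaccuracy, squared loss, and hard cores.}
Multiaccuracy comes from \citet{HKRR18} and \citet{KGZ19}.  The passage from
uncorrelated residuals to a hard-core weighting is that of \citet{TTV09}.
\citet{KRR25} use multiaccuracy together with self-orthogonality to compare
squared losses.

\paragraph{Guarantees on intervals.}
Section~\ref{sec:intervals} combines standard devices: the dyadic cover of
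\citet{DGS15}, the product update and logarithmic inequality of \citet{CMS07},
and defensive forecasting against a mixture of bettors, which
\citet{CV09,CV10} used for specialist experts and for unknown learning rates.
\citet{KGJ26} study time-local guarantees for multi-objective learning through
adaptive regret.

\appendix

\section{Deferred calculations}
\label{app:deferred}

\begin{proof}[Proof of Corollary~\ref{cor:low-loss}]
Put $s=\sqrt{B_T}$, $c=C/\sqrt T$ and $d=D/(2T)$, so that
Theorem~\ref{thm:span} reads $s^2\le B_f+cs+d$.  If $s>c$, then
$(s-c)^2\le s(s-c)\le B_f+d$.  So in all cases $s\le c+\sqrt{B_f}+\sqrt d$.
Inserting this into the term $cs$,
\[
  B_T\le B_f+c\sqrt{B_f}+c^2+c\sqrt d+d
  \le B_f+c\sqrt{B_f}+\tfrac32(c^2+d).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grids}]
(i) Two dyadic intervals are nested or disjoint, so the maximal dyadic
subintervals of an interval $I$ partition it.  If three of them had the same
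length, the dyadic sibling of the middle one would lie in $I$, contradicting
maximality.  There are at most $k+1$ possible lengths.

(ii) Let $\eta_*=\sqrt{L/(S+16L)}$.  Then $\eta_*\le1/4$.  Since $L\ge1$ and
$S\le4T$, we also have $2\eta_*\ge2/\sqrt{20T}\ge1/(4T)\ge2^{-k-2}$.  Hence $E$
contains some $\eta\in[\eta_*,2\eta_*]$, and for this $\eta$,
\[
  \frac L\eta+\eta S\le\sqrt{L(S+16L)}+2\sqrt{LS}\le3\sqrt{LS}+4L.\qedhere
\]
\end{proof}

\end{document}
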